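# On Certifying Dynamic Regret With Bandit Feedback: A Sharp Threshold at the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a policy can bound its own dynamic regret from noisy bandit feedback, when the objectives are $L$-smooth and $\sigma$-strongly concave and change by at most $V$ in total. Wang (2022) obtains dynamic regret $\tilde O(V^{1/3}T^{2/3})$ from an upper confidence bound on the optimal reward, and shows that such bounds follow from stationary regret guarantees. We determine how tight they can be made. Let $D_T$ be the gap between the dynamic and stationary benchmarks, and ask for a valid, data-driven regret bound of size at most $\kappa D_T+W$. For every $\kappa<L/\sigma$ the smallest possible $W$ is $\tilde\Theta(V^{1/3}T^{2/3})$, essentially the worst-case regret. For every $\kappa\ge L/\sigma$ it is $\Theta(V^{1/5}T^{3/5}+V)$. The lower bound also shows that estimating the total optimal reward is as hard as earning it, up to logarithmic factors.

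## 1. Introduction

In non-stationary stochastic optimization with bandit feedback, a policy chooses $x_t\in\mathcal X$ in periods $t=1,\dots,T$ and observes $y_t$ with mean $f_t(x_t)$. Following Besbes et al. (2015), the unknown objectives obey
$$\sum_{t<T}\|f_{t+1}-f_t\|_\infty\le V,\qquad 1\le V\le T. \tag{1}$$
Write $f_t^*=f_t(x_t^*)=\max_{\mathcal X}f_t$. The realized dynamic and stationary regrets are
$$R_T=\sum_{t=1}^T\big(f_t^*-f_t(x_t)\big),\qquad S_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$
Their difference
$$D_T=\sum_{t=1}^T f_t^*-\max_{x\in\mathcal X}\sum_{t=1}^T f_t(x)$$
does not depend on the policy. It measures what could be gained by following the changes.

**The certification problem.** The minimax order of $\mathbb E R_T$ is $V^{1/3}T^{2/3}$. On a given instance, a policy with small stationary regret loses little more than $D_T$, which may be far smaller. However, it observes neither $f_t^*$ nor $D_T$, so it may do well without being able to verify this. We ask for which $(\kappa,W)$ a policy can report a number $\hat R$ such that, with high confidence,
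$$R_T\le\hat R\le\kappa D_T+W. \tag{2}$$

**Existing results.** Wang (2022) attains regret $\tilde O(V^{1/3}T^{2/3})$ without knowing $V$, through the framework of Wei and Luo (2021). The key ingredient is a statistic that exceeds the optimal reward and stays close to the collected reward, both up to an error proportional to the variation. Lemma 3 of that paper builds the statistic from any anytime, high-probability stationary regret bound. Read as a guarantee of the form (2), it has $W$ of order $VT$. This suffices there, because the statistic is only needed on nearly stationary stretches. Reporting the worst-case bound of Besbes et al. (2015) instead gives $\kappa=0$ and $W=O(V^{1/3}T^{2/3})$.

If no report is required, $\mathbb E R_T\le D_T+\tilde O(\sqrt T)$ is attainable (Hazan and Levy 2014, Besbes et al. 2015). Later work improves the dependence on dimension (Liu et al. 2025) and, for finitely many arms, controls stationary and dynamic regret together (Qian and Wei 2026, Zhang 2026). These are a priori bounds on regret and do not address (2).

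**Our contributions.** Let $W^*(\kappa)$ be the smallest achievable $W$ in (2), and put
$$H=V^{1/3}T^{2/3},\qquad \Gamma=V^{1/5}T^{3/5}+V.$$
We prove that, for all large $T$ and all $V\in[1,T]$,
$$\begin{aligned}cH/\ln^2T\le W^*(\kappa)\le CH\qquad&\text{if }0\le\kappa<L/\sigma,\\ c\,\Gamma\le W^*(\kappa)\le C\,\Gamma\qquad&\text{if }\kappa\ge L/\sigma.\end{aligned} \tag{3}$$
For $V=1$, the exponent of $T$ thus jumps from $2/3$ to $3/5$ exactly at the condition number.

The classical stopping criterion $f^*-f(x)\le\|\nabla f(x)\|^2/(2\sigma)$ can be conservative by a factor $L/\sigma$. By (3), no use of bandit feedback removes any part of this factor under drift, unless it pays essentially the whole worst-case regret as an additive term.

### 1.1. Assumptions and notations

The domain $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter at most $B_X$. Vector norms are Euclidean, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Let $\mathcal X^o(r)=\{x:\mathbb B(x,r)\subseteq\mathcal X\}$, and let $P_{\mathcal Z}$ denote projection onto $\mathcal Z$.

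An *environment* fixes in advance the functions $f_t$ and the law of $y_t$ given $x_t$. Given $x_t$, the feedback is independent of the past. It satisfies (1) and the following.

1. *(Boundedness.)* $|y_t|\le1$, and on $\mathcal X$ we have $|f_t|\le1$ and $\|\nabla f_t\|\le L$.
2. *(Curvature.)* $f_t\in C^2(\mathbb R^d)$ and $\sigma I\preceq-\nabla^2f_t\preceq LI$, where $0<\sigma<L$.
3. *(Interior maximizer.)* $x_t^*\in\mathcal X^o(c_0)$ for a constant $c_0>0$.

These are the assumptions of Wang (2022), except that the curvature bounds hold on $\mathbb R^d$ rather than only on $\mathcal X$. This only strengthens the lower bounds, and for $d=1$ it is no restriction. The upper bound uses it once, in (9).

For the lower bounds the class must leave room for a construction. There we assume that $\mathcal X^o(c_0)$ has non-empty interior and that $\max\{1,L\}B_X^2\le1$. Every ratio $L/\sigma>1$ is allowed.

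Constants $c,C,C_0,\dots$ may depend on $d,\mathcal X,\sigma,L,c_0$ and the confidence level, and in Theorem 1 also on $\kappa$. They never depend on $T$ or $V$.

### 1.2. Other related works

Reported bounds on suboptimality have been studied in reinforcement learning (Dann et al. 2019) and in zeroth-order Lipschitz optimization (Bachoc et al. 2021). Kong et al. (2020) show that the optimal value of a stationary contextual bandit can be easier to estimate than to attain. Closest to our question, Sahu and Wells (2026) find the trade-off between regret and the width of confidence intervals for current treatment effects in drifting multi-armed bandits.

Our tools come from nonparametric statistics.

- The rate $\Gamma$ is an analogue of the rates for signal detection and honest confidence sets (Ingster and Suslina 2003, Robins and van der Vaart 2006). Theorem 2 uses the standard random-sign argument from that literature.
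- Estimating a squared norm from products of independent observations goes back at least to Bickel and Ritov (1988). Foster et al. (2019) use it in bandits.
- Moment-matching priors obtained by duality are due to Lepski et al. (1999); see also Cai and Low (2011). The reweighting in Lemma 3 follows Wu and Yang (2016).

Tolerant distribution testing also exhibits a passage from testing rates to estimation rates (Canonne et al. 2022). Our contribution is to show that here the passage is a single jump, and to locate it at $L/\sigma$.

## 2. Non-stationary bandit optimization with certificates

This section gives the definition and records the known regret bound that we use. Fix $\alpha\in(0,1/10]$.

**Definition 1.** A policy is *$(\kappa,W)$-certified* if after period $T$ it reports a number $\hat R$ such that (2) holds with probability at least $1-\alpha$ in every environment. The policy may be randomized and may know $T$, $V$ and all constants in the assumptions. We write $W^*(\kappa)$ for the infimum of the achievable $W$.

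**Remark 1.** With high confidence, $\sum_ty_t$ is within $O(\sqrt T)$ of $\sum_tf_t(x_t)$. Up to this error, reporting $\hat R$ is the same as reporting $\bar r_T=(\hat R+\sum_ty_t)/T$ with
$$\bar r_T\ge\frac1T\sum_tf_t^*,\qquad \sum_t(\bar r_T-y_t)\le\kappa D_T+W.$$
These sharpen the two properties in Definition 1 of Wang (2022). The first no longer has a drift error. In the second, $T$ times the variation is replaced by $D_T$, which is at most twice as large and can be much smaller.

**Lemma 1** (Besbes et al. 2015). *There is a constant $C_0$ such that, for every horizon $T'\le T$, some policy that knows $V$ has expected dynamic regret at most $C_0H$ over $T'$ periods in every environment.*

The cited bound is $O(V^{1/3}T'^{2/3})$ for $T'\ge V$. For $T'<V$, every policy has regret at most $2V\le2H$.

## 3. Main results

We first construct two random environments in which the gradient at the origin fluctuates with the same variance. In one, the fluctuations are frequent and small, and the maximizer stays where the curvature is $\sigma$. In the other they are rarer and larger, and the maximizer moves mostly through curvature $L$. We then show that no policy can tell the two apart or profit from the fluctuations. The lower bounds follow.

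### 3.1. A family of objectives with two curvatures

Translate $\mathcal X$ so that $\mathbb B(0,r_0)\subseteq\mathcal X^o(c_0)$ for some $r_0>0$. Put
$$\gamma=\min\{\sigma,(L-\sigma)/2\},\qquad \tau_0=\min\{1,4\gamma r_0^2\}.$$
For an amplitude $\tau\in(0,\tau_0]$, let $h=\sqrt{\tau/(4\gamma)}\le r_0$.

Let $\psi$ be the odd function with $\psi(u)=u$ on $[0,1]$ and $\psi(u)=1+\tanh(u-1)$ for $u>1$. It is $C^2$, with $|\psi(u)|\le\min\{2,|u|\}$ and $|\psi''|\le1$.

Call $F\in C^2(\mathbb R)$ a *profile* if it is even, $F(0)=0$, $\sigma\le F''\le L$, and $F''(u)=(L+\sigma)/2$ for $|u|\ge1$. For $\theta\in[-1,1]$ define $\phi_\theta=\phi_0+\theta w$, where
$$\phi_0(x)=-h^2F(x^{(1)}/h)-\frac\sigma2\sum_{j\ge2}(x^{(j)})^2,\qquad w(x)=\gamma h^2\psi(x^{(1)}/h).$$
Finally let $\Phi(\theta)=\max_u\{\gamma\theta u-F(u)\}$. This function is even, and $0\le\Phi(\theta)\le\gamma^2\theta^2/(2\sigma)$.

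**Lemma 2.** *Each $\phi_\theta$ satisfies Assumptions 1–3, with $\phi_\theta(0)=0$ and $\max\phi_\theta=h^2\Phi(\theta)$. On $\mathcal X$ we have $|\phi_0|\le1/2$ and $|w|\le\tau/2$.*

*Proof.* The Hessian is diagonal. Its first entry is $-F''(u)+\gamma\theta\psi''(u)$ with $u=x^{(1)}/h$. This lies in $[-L,-\sigma]$, because $\psi''=0$ on $[-1,1]$ and $\gamma\le(L-\sigma)/2$.

The solution of $F'(u)=\gamma\theta$ has $|u|\le\gamma|\theta|/\sigma\le|\theta|\le1$, so it lies where $\psi(u)=u$. Hence $hue_1\in\mathbb B(0,r_0)$ maximizes $\phi_\theta$, with value $h^2\Phi(\theta)$.

On $\mathcal X$ we have $\|\nabla\phi_\theta\|\le LB_X\le L$, $|\phi_0|\le LB_X^2/2\le1/2$, and $|w|\le2\gamma h^2=\tau/2\le1/2$. ∎

**Lemma 3.** *Let $\epsilon\in(0,1/4]$, let $k\ge1$ be an integer, and put $a=\epsilon^{3/2}/(2k)$. There are a profile $F$ and symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $2k+3$ and with second moment $a^2$, such that*
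$$\mathbb E_{\nu_0}\Phi\le\Big(\frac\sigma L+5\epsilon\Big)\frac{\gamma^2a^2}{2\sigma},\qquad \mathbb E_{\nu_1}\Phi\ge(1-\epsilon)\frac{\gamma^2a^2}{2\sigma}.$$

*Proof.* Let $b=a/\epsilon=\sqrt\epsilon/(2k)\le1/4$ and $u_1=\gamma a/\sigma\le1/16$. Set $F''=\sigma$ on $[0,u_1]$, $F''=L$ on $[2u_1,1/2]$, and $F''=(L+\sigma)/2$ on $[1,\infty)$. Interpolate linearly in between and extend evenly.

For $\theta\ne0$ write $\varrho(\theta)=2\sigma\Phi(\theta)/(\gamma\theta)^2\in[0,1]$. Since $F(u)=\sigma u^2/2$ on $[0,u_1]$ and $F'(u_1)=\gamma a$, we have $\varrho(a)=1$. The maximum defining $\Phi(b)$ is attained in $[0,b]$, where $F(u)\ge\frac L2(u-2u_1)_+^2$. Therefore $\Phi(b)\le2u_1\gamma b+\gamma^2b^2/(2L)$. In summary,
$$\varrho(a)=1,\qquad\varrho(b)\le\sigma/L+4\epsilon. \tag{4}$$

We next match moments on $J=[a^2,1]$. By A. A. Markov's inequality, a polynomial $p$ of degree at most $k$ satisfies $\max_J|p'|\le(2k^2/|J|)\max_J|p|$. As $|J|\ge1/2$,
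$$|p(b^2)-p(a^2)|\le4k^2b^2\max_J|p|=\epsilon\max_J|p|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi=\xi_+-\xi_-$ on $J$, with $|\xi|(J)\le\epsilon$, such that $\int p\,d\xi=p(b^2)-p(a^2)$ for all these $p$. Taking $p=1$ gives $\xi_+(J)=\xi_-(J)$. Hence
$$\mu_0=\frac{\delta_{b^2}+\xi_-}{1+\xi_-(J)},\qquad\mu_1=\frac{\delta_{a^2}+\xi_+}{1+\xi_+(J)}$$
are probability measures with the same moments up to order $k$. They put mass at least $1-\epsilon$ on $b^2$ and on $a^2$, respectively.

Under $\nu_i$, give $\theta$ a uniform sign, and let $\theta^2$ have law $(a^2/s)\mu_i(ds)$ on $J$ with the remaining mass at $0$. This is possible because $a^2/s\le1$ on $J$. Odd moments vanish, and
$$\mathbb E_{\nu_i}\theta^{2j}=a^2\int s^{j-1}\mu_i(ds)\quad(j\ge1),\qquad \mathbb E_{\nu_i}\Phi=\frac{\gamma^2a^2}{2\sigma}\int\varrho(\sqrt s)\,\mu_i(ds).$$
The first identity gives the claims on moments. The second, with (4), gives the two inequalities. ∎

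### 3.2. Analysis in randomly tilted environments

Fix a profile, an amplitude $\tau$, and a symmetric distribution $\nu$ on $[-1,1]$. Cut the horizon into blocks of length $\ell=\lceil\tau T/V\rceil$, the last possibly shorter. Before play begins, draw one $\theta\sim\nu$ independently for each block, and let $f_t=\phi_\theta$ throughout that block. The feedback takes values in $\{-1,1\}$.

There are at most $T/\ell$ changes, each of size at most $\tau$. So every realization satisfies (1). Fix any policy, and let $\mathbb P_\nu$ be the resulting probability. Below, $\mathrm{TV}(\nu_0,\nu_1)$ is the total variation distance between the two laws of the transcript $(x_1,y_1,\dots,x_T,y_T,\hat R)$.

**Lemma 4.**

*(a) If $\ell\tau^2\le1$ and $\nu_0,\nu_1$ have the same moments up to order $2k+3$, then $\mathrm{TV}(\nu_0,\nu_1)\le T2^{-k}$.*

*(b) If $T(\ell-1)\tau^4\le1$, $\nu_0=\delta_0$, and $\nu_1$ is uniform on $\{-1,1\}$, then $\mathrm{TV}(\nu_0,\nu_1)\le1/2$.*

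*(c) If $\ell\tau^2\le1$ and $\nu$ has second moment $a^2>0$, then, with $A=T\gamma^2h^2a^2/(2\sigma)$,*
$$\mathbb E_\nu\Big(\sum_tf_t(x_t)\Big)_+\le A\Big(\frac{4\sigma}{\gamma a}\sqrt{\frac\ell T}+\sqrt{2\ell\tau^2}\Big).$$

*Proof.* We first remove the dependence on the policy. Let $\theta_t$ be the parameter in force at period $t$. Given the parameters, draw independent signs $Y_t$ with means $\tau\theta_t$. Answer the query $x_t$ by a random sign with mean $\phi_0(x_t)+Y_tw(x_t)/\tau$, which lies in $[-1,1]$ by Lemma 2.

Averaging over $Y_t$ gives mean $\phi_{\theta_t}(x_t)$, so this reproduces the environment. The transcript is now a fixed function of $Y=(Y_t)$ and of independent auxiliary randomness $\omega$. For (a) and (b) it therefore suffices to compare the laws of $Y$.

On a block of length $m\le\ell$, the density of the signs relative to the uniform law is
$$p_\theta(Y)=\prod_t(1+\tau\theta Y_t)=\sum_{I}(\tau\theta)^{|I|}\prod_{t\in I}Y_t,$$
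where $I$ ranges over subsets of the block. The monomials are orthonormal under the uniform law, whose $L^2$ norm we denote by $\|\cdot\|_2$.

*Part (a).* Moments of symmetric distributions on $[-1,1]$ differ by at most $1$. Hence
$$\|\mathbb E_{\nu_0}p_\theta-\mathbb E_{\nu_1}p_\theta\|_2^2\le\sum_{j\ge2k+4}\binom mj\tau^{2j}\le\sum_{j\ge2k+4}\frac1{j!}\le4^{-k}.$$
Each of the at most $T$ independent blocks thus contributes at most $2^{-k}$ to the total variation.

*Part (b).* Under $\nu_0$ the signs are uniform. Also
$$\|\mathbb E_{\nu_1}p_\theta\|_2^2=\sum_{i\ge0}\binom m{2i}\tau^{4i}\le\exp\big(m(m-1)\tau^4/2\big).$$
Multiplying over blocks, the $\chi^2$-divergence is at most $\exp(T(\ell-1)\tau^4/2)-1<1$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

*Part (c).* Let $\hat\theta_t=\mathbb E[\theta_t\mid Y]$, which depends only on the signs in the block of $t$. We have $|\hat\theta_t|\le1$, $\mathbb E\theta=0$, and $|\mathbb E\theta^{j+1}|\le a^2$ for $j\ge1$. Therefore
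$$\mathbb E\hat\theta_t^2=\mathbb E[\theta_t\hat\theta_t]\le\|\mathbb E_\nu[\theta p_\theta]\|_2\le a^2\big(e^{\ell\tau^2}-1\big)^{1/2}\le a^2\sqrt{2\ell\tau^2}. \tag{5}$$
Put $v_t=\psi(x_t^{(1)}/h)\in[-2,2]$. Since $F(u)\ge\sigma\psi(u)^2/2$,
$$f_t(x_t)\le h^2\Big(\gamma\theta_tv_t-\frac\sigma2v_t^2\Big)\le\gamma h^2(\theta_t-\hat\theta_t)v_t+\frac{\gamma^2h^2}{2\sigma}\hat\theta_t^2. \tag{6}$$
Given $(Y,\omega)$, all $v_t$ are fixed, and the block parameters are independent with means $\hat\theta_t$. Thus $\sum_t(\theta_t-\hat\theta_t)v_t$ has second moment at most $4\ell Ta^2$. Summing (6) and using (5) proves the claim. ∎

### 3.3. Certificate lower bounds

**Theorem 1.** *Let $0\le\kappa<L/\sigma$. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and $V\in[1,T]$,*
$$W^*(\kappa)\ge c\,\frac{V^{1/3}T^{2/3}}{\ln^2T}.$$

*Proof.* Set
$$\epsilon=\frac{1-\kappa\sigma/L}{6+12\kappa},\qquad k=\lceil2\log_2T\rceil,\qquad \epsilon_1=\min\{\tau_0,\epsilon/100\},\qquad\tau=\epsilon_1(V/T)^{1/3}.$$
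Take $a,F,\nu_0,\nu_1$ from Lemma 3, and write $\mathbb P_i=\mathbb P_{\nu_i}$. We have $\ell\tau^2\le\tau^3T/V+\tau^2\le2\epsilon_1^2$, so Lemma 4(a) gives $\mathrm{TV}(\nu_0,\nu_1)\le1/T$. The quantity $A$ of Lemma 4(c) is
$$A=\frac{\epsilon_1\gamma\epsilon^3}{32\sigma k^2}\,H.$$
Since $\ell\le T^{2/3}+1$, we have $\ell/(Ta^2)\to0$ uniformly in $V$.

The sum $\sum_tf_t^*=h^2\sum_t\Phi(\theta_t)$ consists of independent block contributions. Because $\Phi(\theta)\le\gamma^2\theta^2/(2\sigma)$ and $\mathbb E\theta^4\le a^2$, its variance under either prior is at most $A^2\ell/(Ta^2)$. By Lemma 3 and Chebyshev's inequality, for large $T$,
$$\mathbb P_0\Big(\sum_tf_t^*\le(\sigma/L+6\epsilon)A\Big)\ge0.99,\qquad\mathbb P_1\Big(\sum_tf_t^*\ge(1-2\epsilon)A\Big)\ge0.99. \tag{7}$$
Lemma 4(c) and Markov's inequality give $\mathbb P_1(\sum_tf_t(x_t)>\epsilon A)\le0.02+o(1)$. Hence $\mathbb P_1(R_T\ge(1-3\epsilon)A)\ge0.95$ for large $T$. On the other hand, $D_T\le\sum_tf_t^*$ because $f_t(0)=0$.

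A $(\kappa,W)$-certified policy satisfies (2) with probability at least $0.9$ in each environment, and so under each prior. Consequently
$$\mathbb P_1\big(\hat R\ge(1-3\epsilon)A\big)\ge0.85,\qquad\mathbb P_0\big(\hat R\le\kappa(\sigma/L+6\epsilon)A+W\big)\ge0.85.$$
The first event has $\mathbb P_0$-probability at least $0.85-1/T$, so the two events intersect. Thus
$$W\ge\big(1-\kappa\sigma/L-(3+6\kappa)\epsilon\big)A=\tfrac12(1-\kappa\sigma/L)A.\qquad∎$$

**Theorem 2.** *There is $c>0$ such that $W^*(\kappa)\ge c\,\Gamma$ for all $\kappa\ge0$, all $T$, and all $V\in[1,T]$.*

*Proof.* Take $F''\equiv(L+\sigma)/2$, the priors of Lemma 4(b), and
$$\tau=\tau_0\max\{(V/T^2)^{1/5},\,V/T\}.$$
If the maximum is $V/T$, then $\ell=1$. Otherwise $T(\ell-1)\tau^4\le T^2\tau^5/V\le1$. In both cases $\mathrm{TV}(\nu_0,\nu_1)\le1/2$.

For a $(\kappa,W)$-certified policy, let $E$ be the event that $\hat R\le W$ and $\frac\sigma2\sum_t\|x_t\|^2\le W$. Under $\nu_0$ we have $D_T=0$ and $R_T\ge\frac\sigma2\sum_t\|x_t\|^2$. So $\mathbb P_{\nu_0}(E)\ge0.9$, and therefore $\mathbb P_{\nu_1}(E)\ge0.4$.

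Under $\nu_1$ every maximizer has norm $\rho=2\gamma h/(L+\sigma)$. On $E$,
$$R_T\ge\frac\sigma2\sum_t\|x_t-x_t^*\|^2\ge\frac\sigma2\sum_t\Big(\frac{\rho^2}2-\|x_t\|^2\Big)\ge\frac{\sigma T\rho^2}4-W.$$
With positive probability both $E$ and $R_T\le\hat R$ hold. Hence $W\ge\sigma T\rho^2/8$, a constant multiple of $T\tau\ge\tau_0\Gamma/2$. ∎

**Remark 2.** Taking $V=T$ shows that a certificate of size $o(T)$ needs some prior ceiling on the variation, even when the true environment is stationary. The regret guarantee of Wang (2022) needs none.

## 4. From stationary regret to certified dynamic regret

We now show that both lower bounds are matched by one policy, with multiplier exactly $L/\sigma$. It runs batched gradient ascent with the one-point estimator of Flaxman et al. (2005), and accumulates estimates of $\|\nabla f\|^2/(2\sigma)$. If the total passes a cap, it falls back on Lemma 1. The cap is random, so that no environment can make the total end just above it.

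Define
$$\delta^2=\frac{c_0^2\Gamma}{32T},\qquad m=\frac\Gamma V,\qquad\lambda=\frac{m^2}T,\qquad m_s=2\lceil\lambda s\rceil,\qquad t_s=m_1+\dots+m_s.$$
Let $t_0=0$, let $N$ be the largest $s$ with $t_s\le T$, and let $\mathcal Z=\mathcal X^o(c_0/2)$. Since $\Gamma\le2H\le2T$, we have $\delta\le c_0/4$, so all queries below are feasible. The constant $C_1$ comes from Lemma 5. We put $C_2=5C_0/\alpha$ and $C_3=4C_1+32+C_2$.

> **Algorithm 1: Estimated gradient ascent with a certificate**
>
> Draw $U$ uniformly from $[0,10C_3H/\alpha]$. Pick $z_1\in\mathcal Z$ and set $\hat Q_0=0$. For $s=1,\dots,N$:
>
> 1. In each period of $I_s=\{t_{s-1}+1,\dots,t_s\}$, play $x_t=z_s+\delta u_t$, with $u_t$ independent and uniform on the unit sphere.
> 2. Let $\hat g_s'$ and $\hat g_s''$ be the averages of $(d/\delta)y_tu_t$ over the two halves of $I_s$. Let $\hat g_s=(\hat g_s'+\hat g_s'')/2$.
> 3. Set $\hat Q_s=\hat Q_{s-1}+\frac{m_s}{2\sigma}\langle\hat g_s',\hat g_s''\rangle$ and $z_{s+1}=P_{\mathcal Z}\big(z_s+\frac{2m_s}{\sigma t_s}\hat g_s\big)$.
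> 4. If $\hat Q_s>U$, *switch*: run the policy of Lemma 1 for all remaining periods, report $\hat R=U+(2C_1+16)\Gamma+C_2H$, and stop.
>
> If no switch occurs, play $z_{N+1}$ in the remaining periods and report $\hat R=\hat Q_N+(2C_1+16)\Gamma$.

Let $\tilde f_t(x)$ be the average of $f_t$ over $\mathbb B(x,\delta)$. It has the same curvature bounds as $f_t$, and $0\le f_t-\tilde f_t\le L\delta^2/2$. For $t\in I_s$, the conditional mean of $(d/\delta)y_tu_t$ is $\nabla\tilde f_t(z_s)$ (Flaxman et al. 2005). Put
$$\bar f_s=\frac1{m_s}\sum_{t\in I_s}\tilde f_t,\qquad g_s=\nabla\bar f_s(z_s),\qquad q_s=\frac{m_s\|g_s\|^2}{2\sigma},\qquad Q_s=\sum_{j\le s}q_j.$$

**Lemma 5.** *Run all $N$ batches with step 4 disabled. Let $\beta$ be the first $s$ with $Q_s>\Gamma^3/T$, or $N$ if there is none. There is a constant $C_1$ such that each of the following holds with probability at least $1-\alpha/5$.*

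*(a) $|\hat Q_s-Q_s|\le C_1\Gamma$ for all $s\le\beta$.*

*(b) The dynamic regret of the first $s$ batches is at most $Q_s+C_1\Gamma$, for all $s\le N$.*

*(c) If $D_T<\sigma c_0^2T/8$, then $Q_N\le(L/\sigma)D_T+C_1\Gamma$.*

*Proof.* Let $\Delta_s$ be the variation within $I_s$. From $t_s\ge\max\{2s,\lambda s^2\}$ we get $N\le T/m$. From $m_s\le2\lambda s+2$ and $1\le m\le2T$ we get $m_s\le8m\le8\Gamma$ for $s\le N+1$, and $m_s^2/t_s\le8\lambda+4/s$. Therefore
$$\sum_{s\le N}m_s\Delta_s\le8\Gamma,\qquad\sum_{s\le N}\frac{m_s^2}{t_s}\le8\Gamma+4(1+\ln T),\qquad\sum_{s\le N}\frac{m_s}{t_s}\le1+\ln T. \tag{8}$$
We also use $T^{3/5}\le\Gamma$ and $VT^3\le\Gamma^5$.

*Part (a).* Condition on the history before batch $s$. Then $\hat g_s'$ and $\hat g_s''$ are independent. Their means $g_s',g_s''$ average to $g_s$, and each has mean squared deviation at most $v_s=2d^2/(m_s\delta^2)$.

We claim that $\|g_s'-g_s''\|^2\le C\Delta_s$. Let $e$ be the difference between the two half-batch averages of $\tilde f_t$, so that $g_s'-g_s''=\nabla e(z_s)$. On $\mathbb B(z_s,c_0/4)$ we have $|e|\le\Delta:=\min\{\Delta_s,2\}$ and $\|\nabla^2e\|_{\rm op}\le L$. A central difference gives $\|\nabla e(z_s)\|\le\Delta/r+Lr/2$ for $0<r\le c_0/4$. Taking $r=(c_0/4)\sqrt{\Delta/2}$, or $r\to0$ if $\Delta=0$, proves the claim.

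Let $\hat q_s=\hat Q_s-\hat Q_{s-1}$. Since $\langle g_s',g_s''\rangle=\|g_s\|^2-\|g_s'-g_s''\|^2/4$, the conditional mean of $\hat q_s$ is within $Cm_s\Delta_s$ of $q_s$. By (8), these errors sum to at most $C\Gamma$. The conditional variance of $\hat q_s$ is at most
$$\frac{m_s^2}{4\sigma^2}\big(v_s\|g_s'\|^2+v_s\|g_s''\|^2+v_s^2\big)\le C\Big[\frac T\Gamma(q_s+m_s\Delta_s)+\frac{T^2}{\Gamma^2}\Big].$$
The index $\beta$ is a stopping time, and $Q_\beta\le\Gamma^3/T+C\Gamma$ because $\|g_s\|\le L$. So the conditional variances up to $\beta$ sum to at most
$$C\big(\Gamma^2+T+VT^3/\Gamma^3\big)\le C\Gamma^2.$$
Kolmogorov's maximal inequality for the stopped martingale proves (a).

*Part (b).* Let $r_s=\sum_{t\in I_s}f_t^*-m_s\bar f_s(z_s)$. The function $\bar f_s$ is at most $m_s^{-1}\sum_{t\in I_s}f_t^*$ on all of $\mathbb R^d$, and $\bar f_s(z_s+g_s/L)\ge\bar f_s(z_s)+\|g_s\|^2/(2L)$. Hence
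$$q_s\le(L/\sigma)\,r_s. \tag{9}$$
Conversely, let $x^\circ$ maximize the first objective of the batch. Then $f_t^*\le\tilde f_t(x^\circ)+L\delta^2/2+2\Delta_s$ for $t\in I_s$. Strong concavity gives $\bar f_s(x^\circ)-\bar f_s(z_s)\le\|g_s\|^2/(2\sigma)$. Hence
$$r_s\le q_s+m_s(L\delta^2/2+2\Delta_s). \tag{10}$$

For $t\in I_s$, the conditional mean of $f_t(x_t)$ is at least $f_t(z_s)-L\delta^2/2\ge\tilde f_t(z_s)-L\delta^2/2$. The regret of the first $s$ batches is therefore at most $\sum_{j\le s}r_j+TL\delta^2/2$, plus a martingale whose variance is at most $T\le\Gamma^2$. Now (8), (10) and the maximal inequality prove (b).

*Part (c).* Let $\bar x$ maximize $\sum_tf_t$ over $\mathcal X$. Since $D_T\ge\frac\sigma2\sum_t\|\bar x-x_t^*\|^2$, the hypothesis puts $\bar x$ within $c_0/2$ of some $x_t^*$. Thus $\bar x\in\mathcal Z$. Moreover,
$$\sum_{s\le N}r_s\le D_T+\frac{TL\delta^2}2+\sum_{s\le N}m_s\big(\bar f_s(\bar x)-\bar f_s(z_s)\big). \tag{11}$$
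The last sum is a stationary regret, which we bound as in Hazan et al. (2007). With $e_s=\|z_s-\bar x\|^2$, the projection step gives
$$m_s\langle\hat g_s,\bar x-z_s\rangle\le\frac{\sigma t_s}4(e_s-e_{s+1})+\frac{m_s^2\|\hat g_s\|^2}{\sigma t_s}.$$
Also $\bar f_s(\bar x)-\bar f_s(z_s)\le\langle g_s,\bar x-z_s\rangle-\sigma e_s/2$, and $\sum_st_s(e_s-e_{s+1})\le\sum_sm_se_s$. So the last sum in (11) is at most $\mathcal A+\mathcal B$, where
$$\mathcal A=\sum_{s\le N}\frac{m_s^2\|\hat g_s\|^2}{\sigma t_s},\qquad\mathcal B=\sum_{s\le N}m_s\Big(\langle\hat g_s-g_s,z_s-\bar x\rangle-\frac\sigma4e_s\Big).$$

Since $\mathbb E\|\hat g_s\|^2\le L^2+d^2/(m_s\delta^2)$, (8) gives $\mathbb E\mathcal A\le C[\Gamma+(1+T/\Gamma)(1+\ln T)]\le C\Gamma$.

For $t\in I_s$ we have $|\langle(d/\delta)y_tu_t,z_s-\bar x\rangle|\le d\sqrt{e_s}/\delta$. Applying Hoeffding's lemma period by period gives $\mathbb Ee^{\mu\mathcal B}\le1$ for $\mu=\sigma\delta^2/(2d^2)$. Here $1/\mu\le CT/\Gamma\le C\Gamma$.

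By Markov's inequality, $\mathcal A+\mathcal B\le C\Gamma$ with probability at least $1-\alpha/5$. Combining this with (9) and (11) proves (c). ∎

**Theorem 3.** *There is a constant $C$ such that, for all $T$ and $V\in[1,T]$, some policy satisfies in every environment, with probability at least $1-\alpha$,*
$$R_T\le\hat R\le\min\Big\{\frac L\sigma D_T+C\big(V^{1/5}T^{3/5}+V\big),\ CV^{1/3}T^{2/3}\Big\}.$$

*Proof.* We have $\Gamma^3/T\ge T^{2/15}H$ and $\Gamma\le2H$. So there is a constant $T_0$ such that $U+C_1\Gamma\le\Gamma^3/T$ surely whenever $T\ge T_0$. For $T<T_0$, report $2T$. For $T\ge T_0$, use Algorithm 1, coupled with the run of Lemma 5 up to the switch.

Let $K=(L/\sigma)D_T$. With probability at least $1-\alpha$, all of the following hold.

- The three events of Lemma 5 occur.
- The policy of Lemma 1, if invoked, has regret at most $C_2H$. This fails with probability at most $\alpha/5$, by Markov's inequality.
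- $U\notin(K-C_3H,\,K+2C_1\Gamma)$. This fails with probability at most $\alpha/5$, since the interval is deterministic and has length at most $2C_3H$.

We work on this event. If $Q_\beta>\Gamma^3/T$, then $\hat Q_\beta>U$ by Lemma 5(a). Otherwise $\beta=N$. In both cases every executed batch has index at most $\beta$, so Lemma 5(a) applies to it.

*Validity.* Without a switch, the $N$ batches cost at most $\hat Q_N+2C_1\Gamma$, and the leftover periods cost at most $2m_{N+1}\le16\Gamma$. With a switch after batch $s$, we have $\hat Q_{s-1}\le U$. The first $s-1$ batches then cost at most $U+2C_1\Gamma$, batch $s$ at most $16\Gamma$, and the rest at most $C_2H$. In both cases $R_T\le\hat R$.

*Size.* In both cases $\hat R\le U+C_3H\le CH$, which is the second bound. For the first, there are three possibilities.

1. If $D_T\ge\sigma c_0^2T/8$, Young's inequality gives $\hat R\le CH\le\sigma c_0^2T/8+C'V\le K+C'\Gamma$.
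2. If $U\le K-C_3H$, then $\hat R\le K$.
3. Otherwise $U\ge K+2C_1\Gamma$ and Lemma 5(c) applies. Every executed batch has $\hat Q_s\le Q_N+C_1\Gamma\le K+2C_1\Gamma\le U$. So no switch occurs, and $\hat R\le K+(4C_1+16)\Gamma$. ∎

Theorems 1–3 together give (3). We record three further consequences for the results of Wang (2022).

**Corollary 1.** *For all large $T$ and all $V\in[1,T]$, the following hold.*

*(a) For every policy and every estimator of $\sum_tf_t^*$, there is an environment in which the error exceeds $cH/\ln^2T$ with probability greater than $1/10$.*

*(b) Fix $0\le\kappa<L/\sigma$. Suppose that in every environment, each of the events $S_T\le\bar S$ and $R_T\le\hat R\le\kappa R_T+W$ has probability at least $0.95$. Then $W+\kappa\bar S\ge cH/\ln^2T$.*

*(c) If the objectives are only assumed concave and $L$-smooth, then $W^*(\kappa)\ge cH/\ln^2T$ for every fixed $\kappa$.*

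*Proof.* For (a), use the priors of Theorem 1 with $\kappa=1$. The two levels in (7) differ by at least $(1-\sigma/L)A/2$. An estimator accurate to a third of this difference with probability $0.9$ would distinguish $\mathbb P_0$ from $\mathbb P_1$ with both error probabilities at most $0.11$. This contradicts $\mathrm{TV}\le1/T$.

For (b), since $R_T=D_T+S_T$, the policy is $(\kappa,W+\kappa\bar S)$-certified with $\alpha=1/10$.

For (c), apply Theorem 1 to the subclass with $\sigma=L/(\kappa+2)$. ∎

By (a), the total reward collected by Wang's algorithm is already a near-minimax estimator of the total optimal reward, even among designs that disregard regret. By (b), no conversion that preserves a $\tilde O(\sqrt T)$ stationary regret guarantee can measure dynamic regret within a factor below $L/\sigma$, except with a nearly worst-case additive error. By (c), no finite factor suffices without strong concavity.

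## 5. Concluding remarks

We have determined how tightly dynamic regret can be certified from bandit feedback, relative to the gap between the dynamic and stationary benchmarks. Below the condition number, the additive error is the worst-case regret up to logarithms. At and above the condition number, it is of order $V^{1/5}T^{3/5}+V$.

Two quantitative questions remain. Our bounds for $\kappa<L/\sigma$ differ by a factor $\ln^2T$, and estimators based on polynomial approximation may save a power of the logarithm. We also treated $d$ and $\alpha$ as constants. In particular, the random cap makes Theorem 3 polynomial in $1/\alpha$. It would be interesting to know whether the multiplier $L/\sigma$ can be attained exactly with only logarithmic dependence on $1/\alpha$.
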